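\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\W}{\mathbb{W}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sN}{\bar s^{[N]}}

\title{\bf A Sharp Threshold for Global Convergence of\\ Payoff Parameter Estimation in Large Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimator that recovers the payoff parameters of a large network game by fitting a graphon game equilibrium to observed actions. Al Taha and Parise proved that its objective is locally strictly convex with a unique minimizer, and left strong convexity and global convergence open. We show that local strong convexity always holds, whereas global convergence is governed by the contraction factor $\rho<1$ of the game. Consider strategic complements, with interior equilibria and best responses affine in the parameters. If $\rho<2/\sqrt5$ and the population is large, then for every graphon the estimator is the only stationary point, and projected gradient descent reaches it linearly from every initial point. The constant is sharp: for each larger $\rho$ there are linear quadratic games with $n$ identifiable parameters and $2^n$ strict local minima. The threshold becomes $1$ for homogeneous peer effects and $((\sqrt5-1)/2)^{1/2}$ for peer effects of unknown sign. Above the threshold, a convex initialization restores convergence.
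\end{abstract}

\section{Introduction}

A planner who wishes to influence a large population of interacting agents must first know how strongly each agent responds to its neighbors. Such payoff parameters usually have to be inferred from equilibrium behavior. Classical methods do this with the network in hand \cite{bramoulle}, but a large network is seldom fully observed.

Parise and Ozdaglar \cite{po} proposed to replace the network by the random graph model, or graphon, that generates it. Their estimator minimizes the squared distance $J(\eta)$ between the observed actions and the graphon equilibrium with parameter $\eta$. It is consistent, but it is defined by a nonconvex program, so one must ask whether it can be computed. The closest result is due to Al Taha and Parise \cite[Theorem 1]{ap}. They showed that $J$ is smooth and that, for large populations, it is strictly convex near the true parameter and has a unique global minimizer. This certifies a descent method only if it starts near the unknown solution, and they posed global convergence and strong convexity as an open problem.

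This paper answers both questions. First, under the hypotheses of \cite{ap}, we prove strong convexity on an explicit ball. Second, and this is the main contribution, we find the exact strength of interaction up to which the local guarantee extends to the whole parameter set. We work with a class of games that contains the examples of \cite{ap} and allows nonlinear dependence on the neighbors' actions. For strategic complements, a contraction factor $\rho<2/\sqrt5\approx0.894$ excludes spurious stationary points and gives global linear convergence (Theorem~\ref{thm:main}). This holds for every graphon, number of parameters and convex parameter set. For every $\rho\in(2/\sqrt5,1)$, the hypotheses of \cite{ap} are compatible with exponentially many local minima (Theorem~\ref{thm:sharp}). We also determine the thresholds for homogeneous peer effects and for peer effects of unknown sign.

Related work on inverse games often avoids nonconvexity by replacing $J$ with a residual of the equilibrium conditions \cite{bgp,bt,fpp}; we borrow this idea in Proposition~\ref{prop:warm}. Local convexity of least squares with small residual is classical \cite{chavent,demidenko}, and our local argument is of that kind. Our global argument passes through an angle condition of the type used for Landweber iteration \cite{scherzer} and for learning linear systems \cite{hmr}, and then through a restricted secant inequality \cite{zy}. What is new, to our knowledge, is the sharp range in which network games satisfy the angle condition (Lemma~\ref{lem:angle}), together with the matching examples.

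Section~\ref{sec:recap} reviews the games and Section~\ref{sec:problem} the estimator. Section~\ref{sec:main} contains the main theorem. Section~\ref{sec:id} checks its hypotheses, and Section~\ref{sec:counter} shows that its thresholds are optimal. The Appendix collects the remaining proofs.

\textit{Notation:} We write $L^2=L^2([0,1])$, with inner product $\langle\cdot,\cdot\rangle$. The symbol $\|\cdot\|$ is the Euclidean, $L^2$ or operator norm, according to its argument. A bounded function is identified with the operator of multiplication by it. We write $\I$ and $I$ for the identity operator and matrix, $\mathds 1$ for the all-ones vector or function, and $\Pi_\Xi$ for the projection onto $\Xi$.

\section{Background on Network and Graphon Games}\label{sec:recap}

\subsection{Graphon games}

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. The operator $(\W f)(x)=\int_0^1W(x,y)f(y)\,dy$ is compact and self-adjoint on $L^2$, and it preserves nonnegativity. It satisfies $\|\W\|=\lambda_{\max}(\W)$ and $\sup_x|(\W f)(x)|\le\|f\|$.

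Agent $x\in[0,1]$ chooses $s(x)$ in a compact interval $\mathcal S\subseteq[-s_{\max},s_{\max}]$ and receives $U(s(x),z(x),\theta(x))$. Here $z=\W s$ is the local aggregate and $\theta:[0,1]\to\Theta\subseteq\R^m$ describes heterogeneity. Aggregates lie in the convex hull $\mathcal Z$ of $\mathcal S\cup\{0\}$. A Nash equilibrium is a fixed point of the best response map
\[
(\mathbb Bs)(x)=\arg\max_{\tilde s\in\mathcal S}U(\tilde s,(\W s)(x),\theta(x)).
\]

\begin{assumption}[Contraction]\label{a:contr}
The payoff $U$ is continuously differentiable and $\alpha_U$-strongly concave in $s$. On $\mathcal S\times\mathcal Z\times\Theta$, the derivative $\partial_sU$ is uniformly Lipschitz in $\theta$ and uniformly $\ell_U$-Lipschitz in $z$. The contraction factor
\[
\rho:=\ell_U\lambda_{\max}(\W)/\alpha_U
\]
is less than one.
\end{assumption}

Under this assumption $\mathbb B$ is a $\rho$-contraction in $L^2$, so the equilibrium $\bar s$ exists and is unique \cite{po}.

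\subsection{Sampled network games}

Draw $N$ independent uniform labels and sort them as $t_1\le\dots\le t_N$. Link each pair $i\ne j$ independently with probability $W(t_i,t_j)$, and let $P$ be the adjacency matrix. In the sampled game, agent $i$ has payoff $U(s^i,\frac1N\sum_jP_{ij}s^j,\theta(t_i))$. Let $\sN$ be the step function equal to the equilibrium action of agent $i$ on $[\frac{i-1}N,\frac iN)$.

\begin{proposition}[{\cite[Theorem 2]{po}, as stated in \cite[Proposition 1]{ap}}]\label{prop:conv}
Under Assumption~\ref{a:contr}, $\|\sN-\bar s\|\to0$ almost surely as $N\to\infty$.
\end{proposition}

\section{The Estimation Problem}\label{sec:problem}

Let $\theta=\theta_\eta$ depend on a parameter $\eta\in\Xi\subset\R^n$, and let Assumption~\ref{a:contr} hold for all $\eta\in\Xi$ with common constants. Write $\mathbb B_\eta$, $\bar s_\eta$ and $\bar z_\eta=\W\bar s_\eta$ for the corresponding objects. The planner knows $W$ and observes $\sN$ from a sampled game with true parameter $\bar\eta$. The estimator of \cite{po,ap} is
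\begin{equation}\label{eq:est}
\hat\eta\in\arg\min_{\eta\in\Xi}J(\eta),\qquad J(\eta):=\|\sN-\bar s_\eta\|^2 .
\end{equation}

\begin{assumption}[Identifiability]\label{a:id}
There is $\sigma>0$ such that $\|\bar s_\eta-\bar s_{\bar\eta}\|\ge\sigma\|\eta-\bar\eta\|$ for all $\eta\in\Xi$.
\end{assumption}

The sample enters our results only through
\[
\varepsilon_N:=\|\sN-\bar s_{\bar\eta}\|,
\]
which we require to be below a positive constant. By Proposition~\ref{prop:conv}, this holds almost surely for all large $N$. In particular, given $\delta>0$, there is $\bar N$ such that it holds for all $N>\bar N$ with probability at least $1-\delta$, which is the formulation used in \cite{ap}.

\section{Global Properties of the Estimation Problem}\label{sec:main}

We begin with two regularity conditions.

\begin{assumption}[Parameter set]\label{a:set}
The set $\Xi$ is compact and convex, and $\bar\eta\in\operatorname{int}\Xi$.
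\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
The map $\eta\mapsto\bar s_\eta\in L^2$ has a derivative $\D_\eta:\R^n\to L^2$ on $\Xi$. There are $L_1,L_2>0$ with $\|\D_\eta\|\le L_1$ and $\|\D_\eta-\D_\xi\|\le L_2\|\eta-\xi\|$ for all $\eta,\xi\in\Xi$.
\end{assumption}

Assumption~\ref{a:smooth} is weaker than its counterpart in \cite{ap}, which asks for two Lipschitz derivatives, uniformly in $x$. Compactness of $\Xi$ is not assumed there, but it costs nothing: Assumption~\ref{a:id} makes $\Xi$ bounded, and $\bar s_\eta$ and $\D_\eta$ extend continuously to its closure.

The global statements need some structure in the dependence on $\eta$.

\begin{assumption}[Affine parametrization]\label{a:aff}
The payoff is
\[
U(s,z,\theta)=-\tfrac12s^2+s\,\theta^\top\phi(z),\qquad
\theta_\eta(x)=\theta^0(x)+\sum_{j=1}^n\eta_j\theta^j(x),
\]
where $\phi:\mathcal Z\to\R^m$ has a Lipschitz derivative and the $\theta^j$ are bounded and measurable. Moreover, $\bar s_\eta(x)\in\operatorname{int}\mathcal S$ for all $x$ and all $\eta\in\Xi$.
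\end{assumption}

Linear quadratic (LQ) games correspond to $\phi(z)=(1,z)^\top$, and both LQ models of \cite{ap} are of this form, with interior equilibria. Under Assumption~\ref{a:aff} we take $\alpha_U=1$ and set $g(x,z,\eta):=\theta_\eta(x)^\top\phi(z)$. We call $\partial_zg$ the \emph{peer effect}; it satisfies $|\partial_zg|\le\ell_U$. We distinguish three classes, each with its own threshold $\rho_*$.
\begin{itemize}
\item[(H)] \emph{Homogeneous:} $\partial_zg$ depends only on $\eta$. Here $\rho_*:=1$.
\item[(S)] \emph{Known sign:} for each $x$, $\partial_zg(x,\cdot,\cdot)$ is either nonnegative or nonpositive on $\mathcal Z\times\Xi$. Here $\rho_*:=2/\sqrt5\approx0.894$.
\item[(G)] \emph{General:} no restriction. Here $\rho_*:=((\sqrt5-1)/2)^{1/2}\approx0.786$.
\end{itemize}
Class (S) includes strategic complements and strategic substitutes.

A point $\eta\in\Xi$ is \emph{stationary} if $\nabla J(\eta)^\top(\xi-\eta)\ge0$ for all $\xi\in\Xi$. Every local minimizer on $\Xi$ is stationary. Projected gradient descent with step $h$ is
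\begin{equation}\label{eq:pgd}
\eta^{(i+1)}=\Pi_\Xi\big[\eta^{(i)}-h\nabla J(\eta^{(i)})\big].
\end{equation}
Finally, set
\[
L:=2L_1^2+4s_{\max}L_2,\qquad
\mu:=\min\Big\{\frac{\sigma^2}{8L_1L_2},\ \operatorname{dist}(\bar\eta,\partial\Xi)\Big\},
\]
and let $\mathcal B\subseteq\Xi$ be the closed ball of radius $\mu$ around $\bar\eta$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:contr}--\ref{a:smooth} hold and let $\varepsilon_N\le\sigma\mu/8$. Then
\begin{enumerate}
\item[1)] $J$ is $L$-smooth on $\Xi$ and $\sigma^2$-strongly convex on $\mathcal B$. Problem \eqref{eq:est} has a unique solution $\hat\eta$, and $\|\hat\eta-\bar\eta\|\le2\varepsilon_N/\sigma$.
\end{enumerate}
Suppose in addition that Assumption~\ref{a:aff} holds and that the game belongs to a class with $\rho<\rho_*$. Set
\[
c:=\frac{\rho_*-\rho}{\rho_*+\rho},\qquad \nu:=\frac{c\sigma^2}2 .
\]
If $\varepsilon_N\le c\sigma^3\mu/(8L_1^2)$, then
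\begin{enumerate}
\item[2)] $\hat\eta$ is the only stationary point of \eqref{eq:est}, and
\begin{equation}\label{eq:rsi}
\nabla J(\eta)^\top(\eta-\hat\eta)\ge\nu\|\eta-\hat\eta\|^2\qquad\text{for all }\eta\in\Xi;
\end{equation}
\item[3)] for every $\eta^{(0)}\in\Xi$ and $0<h\le\nu/L^2$, the iterates \eqref{eq:pgd} satisfy
\[
\|\eta^{(i)}-\hat\eta\|^2\le(1-h\nu)^i\,\|\eta^{(0)}-\hat\eta\|^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1) We have $\nabla J(\eta)=2\D_\eta^*(\bar s_\eta-\sN)$ and $\|\bar s_\eta-\sN\|\le2s_{\max}$. Hence $\nabla J$ is $L$-Lipschitz, as in \cite{ap}.

Since $\bar\eta$ is interior, difference quotients in Assumption~\ref{a:id} give $\|\D_{\bar\eta}v\|\ge\sigma\|v\|$ for all $v\in\R^n$. In particular $\sigma\le L_1$, so $L_2\mu\le\sigma/8$. Let $\eta,\xi\in\mathcal B$ and $v=\xi-\eta$. Integrating the derivative along the segment from $\eta$ to $\xi$ gives
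\[
\|\bar s_\xi-\bar s_\eta\|\ge(\sigma-L_2\mu)\|v\|\ge\tfrac78\sigma\|v\|,\qquad
\|\bar s_\xi-\bar s_\eta-\D_\eta v\|\le\tfrac12L_2\|v\|^2 .
\]
Also $L_2\|\bar s_\eta-\sN\|\le L_2(L_1\mu+\varepsilon_N)\le\sigma^2/8+\sigma^2/64$. Therefore
\begin{align*}
J(\xi)-J(\eta)-\nabla J(\eta)^\top v
&=\|\bar s_\xi-\bar s_\eta\|^2+2\langle\bar s_\eta-\sN,\ \bar s_\xi-\bar s_\eta-\D_\eta v\rangle\\
&\ge\big(\tfrac{49}{64}-\tfrac9{64}\big)\sigma^2\|v\|^2\ge\tfrac12\sigma^2\|v\|^2 ,
\end{align*}
which is $\sigma^2$-strong convexity. A minimizer exists by compactness. Assumption~\ref{a:id} gives
\begin{equation}\label{eq:loc}
\sigma\|\eta-\bar\eta\|\le\sqrt{J(\eta)}+\varepsilon_N\qquad(\eta\in\Xi).
\end{equation}
As $J(\bar\eta)=\varepsilon_N^2$, every minimizer is within $2\varepsilon_N/\sigma\le\mu/4$ of $\bar\eta$. It is thus unique and interior, and $\nabla J(\hat\eta)=0$.

2) We first prove the angle condition
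\begin{equation}\label{eq:angle}
\langle\D_\eta(\eta-\bar\eta),\ \bar s_\eta-\bar s_{\bar\eta}\rangle\ge c\,\|\bar s_\eta-\bar s_{\bar\eta}\|^2\qquad(\eta\in\Xi).
\end{equation}
Let $u=\D_\eta(\eta-\bar\eta)$ and $w=\bar s_\eta-\bar s_{\bar\eta}$. By Lemma~\ref{lem:secant} in the Appendix, $u$ and $w$ solve linear equations with the same right-hand side:
\[
(\I-d\,\W)u=(\I-\bar d\,\W)w,
\]
where $d=d_{\eta,\eta}$ and $\bar d=d_{\eta,\bar\eta}$. At each $x$, both functions are averages of values of $\partial_zg(x,\cdot,\cdot)$. Hence $|d|,|\bar d|\le\ell_U$, both are constant in class (H), and $d\bar d\ge0$ in class (S). Lemma~\ref{lem:angle} then gives $\langle u,w\rangle\ge c\|w\|^2$, which is \eqref{eq:angle}.

For $\eta\in\mathcal B$, strong convexity and $\nabla J(\hat\eta)=0$ give \eqref{eq:rsi} with the larger constant $\sigma^2$. Suppose instead that $R:=\|\eta-\bar\eta\|>\mu$. Then $\|\eta-\hat\eta\|\le\frac54R$, and
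\begin{align*}
\tfrac12\nabla J(\eta)^\top(\eta-\hat\eta)
&=\langle u,w\rangle+\langle\D_\eta(\bar\eta-\hat\eta),w\rangle+\langle\D_\eta(\eta-\hat\eta),\ \bar s_{\bar\eta}-\sN\rangle\\
&\ge c\sigma^2R^2-2L_1^2R\varepsilon_N/\sigma-\tfrac54L_1R\varepsilon_N\\
&\ge c\sigma^2R^2-4L_1^2R\varepsilon_N/\sigma\ \ge\ \tfrac12c\sigma^2R^2 .
\end{align*}
The last step uses the bound on $\varepsilon_N$ and $\mu<R$. Since $R^2\ge\frac12\|\eta-\hat\eta\|^2$, inequality \eqref{eq:rsi} follows. At a stationary point its left-hand side is nonpositive, so that point is $\hat\eta$.

3) The projection is nonexpansive and fixes $\hat\eta$. Moreover $\|\nabla J(\eta)\|\le L\|\eta-\hat\eta\|$. By \eqref{eq:rsi},
\[
\|\eta^{(i+1)}-\hat\eta\|^2\le(1-2h\nu+h^2L^2)\|\eta^{(i)}-\hat\eta\|^2\le(1-h\nu)\|\eta^{(i)}-\hat\eta\|^2 .\qedhere
\]
\end{proof}

Part 2 is not tied to a particular algorithm. Any method whose limit points are stationary finds the estimator, wherever it starts. Inequality \eqref{eq:rsi} is strong convexity in the direction of $\hat\eta$, and Section~\ref{sec:hom} shows that it cannot be upgraded to convexity on $\Xi$.

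When $\rho\ge\rho_*$, or when the payoff is not quadratic in $s$, one can still start \eqref{eq:pgd} inside $\mathcal B$. For this we use the suboptimality loss from inverse optimization (see \cite{fpp}, and \cite{bgp} for a related gap function). With $z^N:=\W\sN$, let
\[
V(\eta):=\int_0^1\Big[\max_{s\in\mathcal S}U(s,z^N(x),\theta_\eta(x))-U(\sN(x),z^N(x),\theta_\eta(x))\Big]dx .
\]

\begin{proposition}[Convex initialization]\label{prop:warm}
Let Assumptions \ref{a:contr}--\ref{a:smooth} hold. Suppose that $U(s,z,\theta_\eta(x))$ is affine in $\eta$ and that $|\partial_sU|\le G$. Then $V$ is convex, and any $\eta^{(0)}\in\Xi$ with $V(\eta^{(0)})\le\inf_\Xi V+\tau$ satisfies
\[
\|\eta^{(0)}-\bar\eta\|\le\frac1\sigma\bigg(\varepsilon_N+\frac1{1-\rho}\sqrt{\frac{4G\varepsilon_N+2\tau}{\alpha_U}}\bigg).
\]
If this bound is at most $\mu/2$ and $\varepsilon_N\le\sigma\mu/8$, then for $0<h\le\sigma^2/L^2$ the iterates \eqref{eq:pgd} satisfy $\|\eta^{(i)}-\hat\eta\|^2\le(1-h\sigma^2)^i\mu^2$.
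\end{proposition}

\section{Verifying Identifiability and Smoothness}\label{sec:id}

In \cite{ap}, identifiability and smoothness are checked for two LQ models, and nonlinear dependence on the aggregate is left for future work. Under Assumption~\ref{a:aff}, one criterion covers all of these cases.

\begin{proposition}[Identifiability and smoothness]\label{prop:id}
Let Assumptions \ref{a:contr}, \ref{a:set} and \ref{a:aff} hold. Then Assumption~\ref{a:smooth} holds. Assumption~\ref{a:id} holds if and only if the functions $x\mapsto\theta^j(x)^\top\phi(\bar z_{\bar\eta}(x))$, $j=1,\dots,n$, are linearly independent in $L^2$.
\end{proposition}

The two corollaries below follow by combining this with Proposition~\ref{prop:conv} and Theorem~\ref{thm:main}.

\subsection{LQ games with a homogeneous peer effect}\label{sec:hom}

The first model of \cite{ap} has $g=\eta_1+\eta_2z$. It lies in class (H), and the functions in Proposition~\ref{prop:id} are $\mathds 1$ and $\bar z_{\bar\eta}$.

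\begin{corollary}
In this model, let Assumptions \ref{a:contr} and \ref{a:set} hold, let all equilibria be interior, and let $\bar z_{\bar\eta}$ not be almost everywhere constant. Then, almost surely for all large $N$, every conclusion of Theorem~\ref{thm:main} holds.
\end{corollary}

Thus convergence is global for every $\rho<1$. The additional degree condition $\eta_2\|\W\|_\infty<1$ of \cite{ap} is not needed.

\begin{remark}
Even here $J$ need not be convex, however small $\rho>0$ is. Write $\bar s_\eta=\eta_1f_{\eta_2}$ with $f_t=(\I-t\W)^{-1}\mathds 1$. Let $\Xi\subset\R^2_+$ be a rectangle with one side on $\{\eta_1=0\}$, and let $\mathcal S$ be large. On that side $\partial_2^2J=0$, while
\[
\partial_1\partial_2J=-2\langle f'_{\eta_2},\sN\rangle\longrightarrow-2\langle f'_{\eta_2},\bar s_{\bar\eta}\rangle\le-2\bar\eta_1\langle\W\mathds 1,\mathds 1\rangle<0 .
\]
Hence the Hessian is indefinite for large $N$.
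\end{remark}

\subsection{LQ games with community peer effects}\label{sec:sbm}

The second model of \cite{ap} is a stochastic block model (SBM). The interval $[0,1]$ is split into communities $\mathcal C_1,\dots,\mathcal C_K$ of lengths $\pi_k>0$, and $W=Q_{kl}$ on $\mathcal C_k\times\mathcal C_l$. On $\mathcal C_k$ one has $g=\theta_1+\eta_kz$, where $\theta_1>0$ is known and $\Xi\subset\R_+^K$. This model lies in class (S). The functions in Proposition~\ref{prop:id} are the restrictions of $\bar z_{\bar\eta}$ to the communities. Since $\bar s_{\bar\eta}\ge\theta_1$, they are independent when $Q$ has no zero row.

\begin{corollary}
In this model, let Assumption~\ref{a:set} hold, let all equilibria be interior, and let $Q$ have no zero row. If
\[
\max_{\eta\in\Xi}\max_k\eta_k\cdot\lambda_{\max}(\W)<2/\sqrt5,
\]
then, almost surely for all large $N$, every conclusion of Theorem~\ref{thm:main} holds.
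\end{corollary}

For the graphon simulated in \cite{ap}, row sums give $\lambda_{\max}(\W)\le0.95/4$. The condition therefore holds whenever $\Xi\subseteq[0,3.7]^4$, while the true parameters there are at most $1$.

\section{Counterexamples}\label{sec:counter}

The threshold for class (H) is already the limit set by Assumption~\ref{a:contr}. We now show that the other two cannot be raised, even for LQ games.

\begin{theorem}\label{thm:sharp}
Consider class (S) or (G), and let $\rho_*<\rho<1$. There is $\gamma_0<1$ with the following property. For every $n\ge1$ there is an LQ game in the class, with $n$ parameters and contraction factor $\rho$, which satisfies Assumptions \ref{a:contr}--\ref{a:aff} and the hypotheses of \cite[Theorem 1]{ap}, and for which, almost surely for all large $N$,
\begin{enumerate}
\item[1)] problem \eqref{eq:est} has at least $2^n$ strict local minimizers;
\item[2)] for any $h>0$, the initial points from which \eqref{eq:pgd} converges to $\hat\eta$ occupy at most a fraction $\gamma_0^n$ of the volume of $\Xi$.
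\end{enumerate}
In class (S), all payoff coefficients can be taken nonnegative.
\end{theorem}

\begin{proof}
Let $t_-=0$ for (S) and $t_-=-1$ for (G). For $\bar t\in[t_-,1)$ put $\kappa=(1-\bar t)\rho/(1-\rho^2)$. Then
\[
1+\rho\kappa-\frac{\kappa^2}4=
\begin{cases}
\dfrac{4-5\rho^2}{4(1-\rho^2)^2}&\text{if }\bar t=0,\\[3mm]
\dfrac{1-\rho^2-\rho^4}{(1-\rho^2)^2}&\text{if }\bar t=-1 .
\end{cases}
\]
Since $\rho>\rho_*$, this quantity is negative at $\bar t=t_-$. Fix $\bar t\in(t_-,1)$ at which it is still negative, and define
\[
A_t=\begin{bmatrix}0&\rho t\\ \rho&0\end{bmatrix},\qquad
\omega=\begin{bmatrix}-\kappa/2\\1\end{bmatrix},\qquad
e(t)=(t-\bar t)(I-A_t)^{-1}(I-A_1)\omega .
\]
We have $e(1)=(1-\bar t)\omega$ and
\[
e'(1)=\omega+(1-\bar t)(I-A_1)^{-1}\begin{bmatrix}\rho\\0\end{bmatrix}
=\begin{bmatrix}\kappa/2\\1+\rho\kappa\end{bmatrix}.
\]
Thus $e(1)^\top e'(1)=(1-\bar t)(1+\rho\kappa-\kappa^2/4)<0$. Choose $t_0\in(\bar t,1)$ such that $e^\top e'<0$ on $[t_0,1]$.

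Split $[0,1]$ into $2n$ equal communities. Let $W=1$ between $\mathcal C_{2j-1}$ and $\mathcal C_{2j}$ for $j=1,\dots,n$, and $W=0$ elsewhere, so that $\lambda_{\max}(\W)=1/(2n)$. Take $\Xi=[t_-,1]^n$, $\bar\eta=\bar t\,\mathds 1$ and $\mathcal S=[0,2]$. On the $j$th pair of communities, with $t=\eta_j$, let the two peer effects $[\theta_\eta]_2$ be $2n\rho t$ and $2n\rho$. Let the two intercepts $[\theta_\eta]_1$ be the entries of
\[
(I-A_t)\mathds 1+\delta(t-\bar t)(I-A_1)\omega .
\]
All coefficients are affine in $\eta$, the game is in the required class, and its contraction factor is $\rho$. For small $\delta>0$ the intercepts are positive and $\mathds 1+\delta e(t)\in(0,2)^2$ for all $t\in[t_-,1]$. This vector solves the first-order conditions, so it is the equilibrium on the pair. The function $e$ is rational without poles on $[-1,1]$, and
\[
\|e(t)\|\ge\tfrac{1-\rho}{1+\rho}\|\omega\|\,|t-\bar t| .
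\]
Hence all the smoothness and identifiability hypotheses hold.

The objective separates as $J(\eta)=\sum_jJ_j(\eta_j)$, where $J_j$ is the integral over the $j$th pair, and
\[
\Big|J_j'(t)-\frac{\delta^2}n\,e(t)^\top e'(t)\Big|\le2L_1\varepsilon_N .
\]
For large $N$, therefore, $J_j'<0$ on $[t_0,1]$ for every $j$. By part 1 of Theorem~\ref{thm:main}, $\hat\eta_j$ is the unique global minimizer of $J_j$, and $\hat\eta_j<t_0$ for large $N$. Each point of $\prod_j\{\hat\eta_j,1\}$ is then a strict local minimizer. Iteration \eqref{eq:pgd} acts coordinatewise, and a coordinate that starts in $[t_0,1]$ stays there. This proves 2) with $\gamma_0=(t_0-t_-)/(1-t_-)$.
\end{proof}

The spurious minimizers above lie on the boundary of $\Xi$, and the intercepts depend on $\eta$. Spurious minimizers also occur when the intercept is a known constant, exactly as in \cite{ap}.

\begin{proposition}\label{prop:sbm}
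There is an instance of the model of Section~\ref{sec:sbm} with $K=3$ that satisfies Assumptions \ref{a:contr}--\ref{a:aff} and for which, almost surely for all large $N$, problem \eqref{eq:est} has a local minimizer that is not global.
\end{proposition}

\section{Conclusions}

Identifiability and smoothness make the graphon estimation problem strongly convex near the true parameter, but they do not guarantee global convergence. For affinely parametrized games, we found the exact threshold on the contraction factor below which they do: $1$ for homogeneous peer effects, $2/\sqrt5$ for peer effects of known sign, and $((\sqrt5-1)/2)^{1/2}$ in general. We have not treated the landscape at $\rho=\rho_*$ or under binding strategy constraints. For the subclass of Section~\ref{sec:sbm}, our results place the threshold in $[2/\sqrt5,1)$ without determining it.

\appendix
\section*{Appendix}

\section{Auxiliary lemmas for Theorem~\ref{thm:main}}

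Under Assumption~\ref{a:aff}, define for $\eta,\xi\in\Xi$ and $v\in\R^n$
\[
(\G_\eta v)(x):=\sum_{j=1}^nv_j\,\theta^j(x)^\top\phi(\bar z_\eta(x)),\qquad
d_{\eta,\xi}(x):=\int_0^1\partial_zg\big(x,(1-t)\bar z_\xi(x)+t\bar z_\eta(x),\xi\big)\,dt .
\]

\begin{lemma}\label{lem:secant}
Under Assumptions \ref{a:contr}, \ref{a:set} and \ref{a:aff}, Assumption~\ref{a:smooth} holds, and for all $\eta,\xi\in\Xi$,
\begin{equation}\label{eq:secant}
(\I-d_{\eta,\xi}\W)(\bar s_\eta-\bar s_\xi)=\G_\eta(\eta-\xi),\qquad
(\I-d_{\eta,\eta}\W)\D_\eta=\G_\eta .
\end{equation}
\end{lemma}

\begin{proof}
Equilibria are interior, so $\bar s_\eta=g(\cdot,\bar z_\eta,\eta)$. Hence
\begin{align*}
\bar s_\eta-\bar s_\xi
&=[g(\cdot,\bar z_\eta,\eta)-g(\cdot,\bar z_\eta,\xi)]+[g(\cdot,\bar z_\eta,\xi)-g(\cdot,\bar z_\xi,\xi)]\\
&=\G_\eta(\eta-\xi)+d_{\eta,\xi}\W(\bar s_\eta-\bar s_\xi),
\end{align*}
which is the first identity. Since $\|d_{\eta,\xi}\W\|\le\rho<1$, the operators $\mathbb A_{\eta,\xi}:=(\I-d_{\eta,\xi}\W)^{-1}\G_\eta$ are uniformly bounded, and $\bar s_\xi-\bar s_\eta=\mathbb A_{\eta,\xi}(\xi-\eta)$. Thus $\eta\mapsto\bar s_\eta$ is Lipschitz in $L^2$, and so $\eta\mapsto\bar z_\eta$ is Lipschitz in the uniform norm.

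The functions $\phi$ and $\phi'$ are bounded and Lipschitz, and the $\theta^j$ and $\Xi$ are bounded. It follows that $\G_\eta$ and $d_{\eta,\xi}\W$ are Lipschitz in $(\eta,\xi)$ in operator norm. By the resolvent identity, so is $\mathbb A_{\eta,\xi}$. Consequently $\D_\eta$ exists, equals $\mathbb A_{\eta,\eta}$, and is bounded and Lipschitz.
\end{proof}

The two nontrivial thresholds come from the next inequality. Its proof attaches a multiplier to each of two quadratic constraints, as in the S-procedure.

\begin{lemma}\label{lem:cert}
Let $r=(\sqrt5-1)/2$, and let $(k,\rho_*^2)$ be $(\frac12,\frac45)$ or $(1,r)$. Let $\K$ be a compact self-adjoint operator on $L^2$ with $\|\K\|\le\rho_*$. If $\langle p,\K p\rangle\ge0$ and $\langle p,q\rangle=0$, then
\[
k\|\K p\|\le\|(\I-(1-k)\K)p+(\I-\K)q\| .
\]
\end{lemma}

\begin{proof}
For $\beta\ge0$ and $\zeta\in\R$, let $M(t)$ be the symmetric $2\times2$ matrix with entries
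\begin{gather*}
M_{11}=(1-(1-k)t)^2-k^2t^2-\beta t,\qquad M_{22}=(1-t)^2,\\
M_{12}=(1-(1-k)t)(1-t)-\zeta .
\end{gather*}
Let $p_i,q_i$ be the coordinates of $p,q$ in an orthonormal eigenbasis of $\K$, with eigenvalues $\lambda_i$. Expanding the squares gives
\[
\|(\I-(1-k)\K)p+(\I-\K)q\|^2-k^2\|\K p\|^2
=\beta\langle p,\K p\rangle+2\zeta\langle p,q\rangle
+\sum_i\begin{bmatrix}p_i&q_i\end{bmatrix}M(\lambda_i)\begin{bmatrix}p_i\\q_i\end{bmatrix}.
\]
It suffices to make $M(t)$ positive semidefinite for $|t|\le\rho_*$. Since $M_{22}>0$ there, we only need $\det M(t)\ge0$.

For $k=\frac12$, take $\beta=\frac19$ and $\zeta=\frac1{15}$. Then
\begin{align*}
\det M(t)&=\big(1-\tfrac{10}9t\big)(1-t)^2-\big(\tfrac{14}{15}-\tfrac32t+\tfrac12t^2\big)^2\\
&=\tfrac{29}{225}-\tfrac{14}{45}t+\tfrac7{180}t^2+\tfrac7{18}t^3-\tfrac14t^4\\
&=\tfrac14\big(\tfrac45-t^2\big)\Big[\big(t-\tfrac79\big)^2+\tfrac{16}{405}\Big].
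\end{align*}
For $k=1$, take $\beta=4r-2>0$ and $\zeta=2r-1$. Using $r^2=1-r$,
\begin{align*}
\det M(t)&=\big(1-(4r-2)t-t^2\big)(1-t)^2-(2-2r-t)^2\\
&=(12r-7)+(4-8r)t+(8r-5)t^2+(4-4r)t^3-t^4\\
&=(r-t^2)\big[(t-2+2r)^2+5r-3\big],
\end{align*}
and $5r-3>0$. In both cases $\det M(t)\ge0$ for $t^2\le\rho_*^2$.
\end{proof}

\begin{lemma}\label{lem:angle}
Let $d,\bar d$ be measurable functions with $|d|,|\bar d|\le\ell$, and let $\rho=\ell\|\W\|$. Let $\rho_*$ be the threshold of class (H) if $d$ and $\bar d$ are constant, of class (S) if $d\bar d\ge0$, or of class (G) in general. If $\rho<\rho_*$ and $u,w\in L^2$ satisfy $(\I-d\,\W)u=(\I-\bar d\,\W)w$, then
\[
\langle u,w\rangle\ge\frac{\rho_*-\rho}{\rho_*+\rho}\,\|w\|^2 .
\]
\end{lemma}

\begin{proof}
If $\rho=0$ then $u=w$, so assume $\rho>0$. In case (H), $u=\psi(\W)w$ with $\psi(t)=(1-\bar dt)/(1-dt)$. On the spectrum of $\W$ we have $\psi\ge(1-\rho)/(1+\rho)$, which proves the claim. This case parallels the transfer function argument of \cite{hmr}.

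In the other cases the operators need not commute, and we use the nonnegativity of $W$ instead. Let $k=\frac12$ in case (S) and $k=1$ in case (G). Set
\[
\gamma=\rho/\rho_*<1,\qquad \K=(\ell/\gamma)\W,\qquad a=|u-w|,\qquad b=\gamma|u+w| .
\]
Then $\K$ preserves nonnegativity and $\|\K\|=\rho_*<1$. We show that $\|a\|\le\|b\|$.

\emph{Step 1: a pointwise inequality.} The equation for $u$ and $w$ reads
\[
u-w=\tfrac12(d+\bar d)\,\W(u-w)+\tfrac12(d-\bar d)\,\W(u+w).
\]
The function $\vartheta:=|d-\bar d|/(2\ell)$ takes values in $[0,k]$. Since $|d+\bar d|+|d-\bar d|=2\max(|d|,|\bar d|)$, we have $\frac12|d+\bar d|\le\ell(1-\vartheta)$. Taking absolute values and using $\gamma<1$ gives $a\le(1-\vartheta)\K a+\vartheta\K b$. Let $\chi$ be the indicator of $\{\K b>\K a\}$. Then $\vartheta(\K b-\K a)\le k\chi(\K b-\K a)$, so
\begin{equation}\label{eq:pt}
a-(1-k\chi)\K a\le k\chi\,\K b .
\end{equation}

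\emph{Step 2: a nonnegative test function.} The operator $\mathbb Tv:=\K((1-k\chi)v)$ preserves nonnegativity and has norm less than one. Hence $f:=\sum_{j\ge0}\mathbb T^ja$ is nonnegative and satisfies $a=f-\mathbb Tf$. With $p=\chi f$ and $q=(1-\chi)f$, this equation becomes
\[
a=(\I-(1-k)\K)p+(\I-\K)q .
\]
Here $\langle p,q\rangle=0$, and $\langle p,\K p\rangle\ge0$ because $p\ge0$. Lemma~\ref{lem:cert} gives $k\|\K p\|\le\|a\|$. Testing \eqref{eq:pt} against $f$ and using the symmetry of $\K$,
\[
\|a\|^2=\langle f-\mathbb Tf,a\rangle=\langle f,\ a-(1-k\chi)\K a\rangle\le k\langle\K p,b\rangle\le\|a\|\,\|b\| .
\]

\emph{Step 3: conclusion.} Let $X=\|u+w\|$ and $Y=\|u-w\|$. Step 2 shows $Y\le\gamma X$, that is, $X-Y\ge\frac{1-\gamma}{1+\gamma}(X+Y)$. Since $X+Y\ge2\|w\|$,
\[
4\langle u,w\rangle=(X-Y)(X+Y)\ge\frac{1-\gamma}{1+\gamma}\cdot4\|w\|^2 .\qedhere
\]
\end{proof}

\section{Remaining proofs}

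\begin{proof}[Proof of Proposition~\ref{prop:warm}]
The integrand of $V$ is a maximum of affine functions of $\eta$, so $V$ is convex. As $\mathbb B_\eta$ is a $\rho$-contraction with fixed point $\bar s_\eta$,
\[
(1-\rho)\sqrt{J(\eta)}\le\|\sN-\mathbb B_\eta\sN\|\le(1+\rho)\sqrt{J(\eta)} .
\]
Strong concavity and the bound on $\partial_sU$ give
\[
\tfrac12\alpha_U\|\sN-\mathbb B_\eta\sN\|^2\le V(\eta)\le G\,\|\sN-\mathbb B_\eta\sN\| .
\]
Therefore
\[
\tfrac12\alpha_U(1-\rho)^2J(\eta^{(0)})\le V(\bar\eta)+\tau\le2G\varepsilon_N+\tau,
\]
and \eqref{eq:loc} yields the bound on $\|\eta^{(0)}-\bar\eta\|$.

Under the remaining hypotheses, $\|\hat\eta-\bar\eta\|\le\mu/4$. The closed ball of radius $3\mu/4$ around $\hat\eta$ thus contains $\eta^{(0)}$ and lies in $\mathcal B$. On this ball, \eqref{eq:rsi} holds with $\sigma^2$ in place of $\nu$. The computation in part 3 of Theorem~\ref{thm:main} shows by induction that the iterates stay in the ball and contract at the stated rate.
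\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
Smoothness is part of Lemma~\ref{lem:secant}. The first identity in \eqref{eq:secant}, applied to the pair $(\bar\eta,\eta)$, gives
\[
\frac{\|\G_{\bar\eta}(\eta-\bar\eta)\|}{1+\rho}\le\|\bar s_\eta-\bar s_{\bar\eta}\|\le\frac{\|\G_{\bar\eta}(\eta-\bar\eta)\|}{1-\rho}.
\]
Since $\bar\eta$ is interior, Assumption~\ref{a:id} holds exactly when $\G_{\bar\eta}$ is injective.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sbm}]
For $0<\epsilon<3/4$ let
\[
A=\begin{bmatrix}0&1/2&0\\1/2&0&\epsilon^2\\0&\epsilon^2&1-\epsilon^3\end{bmatrix},\qquad
p=\begin{bmatrix}\epsilon\\1\\\epsilon^2\end{bmatrix}.
\]
The leading principal minors of $I-A$ are $1$, $\frac34$ and $\frac34\epsilon^3-\epsilon^4$, so $\lambda_{\max}(A)<1$. Put $\theta_1=\|p\|$, $\pi_k=p_k^2/\|p\|^2$ and $Q_{kl}=A_{kl}/(\Lambda\sqrt{\pi_k\pi_l})$, with $\Lambda$ so large that all $Q_{kl}\le1$. For a step function with values $s_k$, the coordinates $y_k=\sqrt{\pi_k}\,s_k$ are isometric, and $\W$ acts on them as $A/\Lambda$.

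At $\eta(t):=\Lambda(t,1-t,1)^\top$, $t\in[0,1]$, the first-order conditions are $y=p+\operatorname{diag}(t,1-t,1)Ay$, that is,
\[
y_1=\epsilon+\tfrac t2y_2,\qquad y_2=1+(1-t)\big(\tfrac12y_1+\epsilon(1+y_2)\big),\qquad \epsilon y_3=1+y_2 .
\]
As $\epsilon\to0$, $y_1$ stays bounded and $y_2\to\psi(t):=4/(4-t(1-t))$. Let $\bar\eta=\eta(\frac14)$ and $J_\infty(\eta)=\|\bar s_\eta-\bar s_{\bar\eta}\|^2$. Then
\[
\epsilon^2J_\infty(\eta(t))\longrightarrow\big(\psi(t)-\psi(\tfrac14)\big)^2 .
\]
The limit is zero at $t=\frac34$ and positive at $t=\frac12$. Fix $\epsilon$ such that $J_\infty(\eta(\frac34))<J_\infty(\eta(\frac12))$.

Let $\Xi$ be the closed $\delta$-neighborhood of $\{\eta(t):\frac14\le t\le\frac34\}$. For small $\delta$ we have $\Xi\subset\R_+^3$ and $\rho=(1+\delta/\Lambda)\lambda_{\max}(A)<1$. Take $\mathcal S=[0,s_{\max}]$ so large that the solutions of the first-order conditions are interior, and hence are the equilibria. By Proposition~\ref{prop:id}, Assumptions \ref{a:contr}--\ref{a:aff} hold.

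The compact slice $\Sigma=\{\eta\in\Xi:\eta_1=\Lambda/2\}$ shrinks to $\eta(\frac12)$ as $\delta\to0$. For small $\delta$, therefore, $\min_\Sigma J_\infty>J_\infty(\eta(\frac34))$. Since $|\sqrt J-\sqrt{J_\infty}|\le\varepsilon_N$, the same inequality holds for $J$ when $N$ is large. A minimizer of $J$ over $\{\eta\in\Xi:\eta_1\ge\Lambda/2\}$ then lies outside $\Sigma$, so it is a local minimizer over $\Xi$. It is not global for large $N$, because the unique global minimizer satisfies $\hat\eta_1\to\Lambda/4$.
\end{proof}

\end{document}
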